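# Packing sparse systems into the search directions and optimal sets of maximum clique relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the semidefinite relaxation of the maximum clique problem on $s$ nodes, the Schur complement matrix can have on the order of $s^4$ entries, yet it is determined by the graph and two $s\times s$ matrices. This paper shows that one search direction, on a graph with $O(\sqrt{N\log N})$ nodes, solves to a prescribed residual any consistent integer linear system whose nonzero data have $N$ binary digits, given a bound on a solution. The direction is taken at a primal feasible and exactly centered point, which need not be dual feasible. Computing directions to high accuracy with an exponent below 4 would therefore solve sparse linear systems with an exponent below 2. We also represent the feasible region of any fixed-trace integer semidefinite program of order $n$ with $N$ digits by the dual optimal set of a relaxation with $O(n+\sqrt{N\log N})$ nodes. For representations of the kind used, this order is best possible when $6n\le N\le n^3$.

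*Keywords:* Interior-point methods; Semidefinite programming; Sparsity; Maximum clique; Computational complexity

## 1. Introduction

This paper concerns the Schur complement equation $B\,dy=r$, which a primal–dual interior-point method for a semidefinite program (SDP) solves at every iteration. Fujisawa, Kojima and Nakata [8] wrote its coefficients as $B_{ij}=TA_iU\bullet A_j$ for both the HRVW/KSH/M and the NT directions, and showed how to evaluate them cheaply for sparse constraint matrices $A_i$.

One of their examples is the relaxation of the maximum clique problem. On $s$ nodes it has $m\le s(s-1)/2+1$ constraint matrices, all but one of which have two nonzero entries, and their formulae produce $B$ in $O(m^2+s^2)$ operations. They also note that iterative methods need not store $B$ [8, Section 5(C)]. Can so special an equation be solved in far fewer than the $s^4$ operations needed to write it down, for instance in the $O(s^3)$ operations spent on the rest of an iteration?

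The available methods do not settle this question. Krylov methods [16] depend on the conditioning of $B$, and chordal conversion [18] needs small treewidth. For general graphs, the algorithm of Song and Zhang [15, Theorem 1.3] solves the whole relaxation in $s^{9/2+o(1)}$ operations, up to logarithmic factors in the accuracy.

On the negative side, Kyng and Zhang [11] proved that the Newton equations of multicommodity flow are as hard as general linear equations. Průša and Werner [14] and Ding, Kyng and Zhang [7] reduced general linear programs to particular combinatorial ones. These reductions nearly preserve the number of nonzeros, and obtaining dense graphs with few nodes is raised as a problem for flows in [7, Section 1.3]. The distinction is decisive here. A reduction that spends a node on every nonzero puts only $O(s)$ nonzeros into $s$ nodes, and such a linear system can be solved in $O(s^2)$ operations anyway.

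Our aim is to put on the order of $s^2/\log s$ nonzeros into $s$ nodes, first for a single search direction and then for the optimal set. Nearly quadratic packing is known for NP-hard graph problems [6]. We know of no earlier result of this kind for search directions.

We write $\mathcal S^n$ for the symmetric matrices of order $n$, and $X\bullet Z=\operatorname{Tr}X^{\rm T}Z$. The vectors $e_u$ are the coordinate vectors, $\mathbf 1$ is the vector of ones, $J=\mathbf 1\mathbf 1^{\rm T}$, and $E_{uv}=e_ue_v^{\rm T}+e_ve_u^{\rm T}$. For integer data, the *length* $N$ is the total number of binary digits of the nonzero entries, and the *height* $H$ is their largest absolute value. We assume $N\ge2$. For data with bounded entries, $N$ is proportional to the number of nonzeros. Arithmetic operations and comparisons have unit cost.

The standard pair of SDPs is

$$
\left.\begin{array}{lll}
\mathcal P:&\text{minimize } C\bullet X&\text{subject to } A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq O,\\
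\mathcal D:&\text{maximize } \sum_i b_iy_i&\text{subject to } \sum_iA_iy_i+Z=C,\ Z\succeq O.
\end{array}\right\}\tag{1}
$$

The *clique relaxation* of a graph $G$ has $C=-J$, the constraint $I\bullet X=1$, and the constraint $E_{uv}\bullet X=0$ for each nonadjacent pair $u\ne v$. Up to the sign of the objective, its dual is

$$
\theta(G)=\min\{t:\ Z\succeq O,\ \ Z_{uu}=t-1\text{ for all }u,\ \ Z_{uv}=-1\text{ for all edges }uv\}.\tag{2}
$$

This is the Lovász number [12] of the complement of $G$. The minimum is attained, and it is at least 3 if $G$ contains a triangle.

Section 2 recalls the search directions. Section 3 states the packing theorem on which the other results rest.

Section 4 shows that one search direction solves a given sparse linear system. Unless such systems can be solved in subquadratic time, the question above has a negative answer.

Section 5 packs a fixed-trace SDP into the optimal set of (2), and gives a matching lower bound on the number of nodes for representations of this kind. The two longer proofs are in the appendices.

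## 2. Search directions

Let $X\succ O$, $Z\succ O$ be of order $n$, let $\mu=X\bullet Z/n$, and fix a centering parameter $\sigma\in[0,1]$. Both directions satisfy

$$A_i\bullet dX=b_i-A_i\bullet X\quad(1\le i\le m),\tag{3}$$

$$\sum_iA_i\,dy_i+dZ=C-Z-\sum_iA_iy_i.\tag{4}$$

For the HRVW/KSH/M direction, $dX$ is the symmetric part of $\sigma\mu Z^{-1}-X-X\,dZ\,Z^{-1}$. For the NT direction, $dX=\sigma\mu Z^{-1}-X-W\,dZ\,W$, where $W\succ O$ and $WZW=X$.

We only need points with $XZ=I$. There $\mu=1$ and $W=X$, so both conditions become

$$dX=(\sigma-1)X-X\,dZ\,X.\tag{5}$$

Eliminating $dX$ and $dZ$ gives $B\,dy=r$ with $B_{ij}=XA_iX\bullet A_j$. The constraint matrices of a clique relaxation are linearly independent, so its direction is unique.

## 3. Packing sparse equations into a table

A *table* is a real $d\times d$ matrix $\Phi$. A *test system* consists of two lists $P,Q$ of vectors in $\{0,\pm1\}^d$, each with two or three nonzero entries, and a set of *tests*. A test is a linear form of one of the two types

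$$p^{\rm T}\Phi e_\beta\quad(p\in P),\qquad e_\alpha^{\rm T}\Phi q\quad(q\in Q).$$

The *defect* $\operatorname{def}(\Phi)$ is the largest absolute value of a test. The *size* of the system is $S=d+|P|+|Q|$.

The size does not count the tests. In our graphs, rows, columns and list vectors will cost nodes, whereas a test will only use a pair of existing nodes.

**Theorem 1.** *Let $L_1,\dots,L_m$ be nonzero integer $n\times n$ matrices of total length $N$ and height $H$. In $(n+\sqrt N)^{2+o(1)}$ operations one can construct a test system with $d\ge n$ and size $S=O(n+\sqrt{N\log N})$, and a number $1\le\Lambda=O(N^2HS)$, with the following properties.*

(i) *If a table $\Phi$ has leading $n\times n$ block $Y$, then $|L_i\bullet Y|\le\Lambda\operatorname{def}(\Phi)$ for all $i$.*

(ii) *If $L_i\bullet Y=0$ for all $i$, then $Y$ is the leading block of a table of defect zero whose entries have absolute value at most*

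$$\max\Big\{\max_{\alpha,\beta}|Y_{\alpha\beta}|,\ \ \max_i\sum_{\alpha,\beta}\big|[L_i]_{\alpha\beta}Y_{\alpha\beta}\big|\Big\}.$$

The proof is given in Appendix A. It copies numbers from cell to cell through two switching networks, one shared by all columns and the other by all rows. Routing is a familiar way to give constraints a regular shape [13], and routing in three phases on a product of networks appears in [1].

## 4. Computing directions

Let $Mx=g$ be an integer system in $l$ unknowns, of length $N$ and height $H$, where $M$ has no zero row or column. We are given $\varepsilon\in(0,1)$ and a positive integer $R$ such that some solution $x^*$ satisfies $\|x^*\|_\infty\le R$. Put $\Omega=NHR/\varepsilon$.

**Theorem 2.** *In $N^{1+o(1)}$ operations one can construct a graph with $s=O(\sqrt{N\log N})$ nodes, a rational point $(X,0,Z)$ for its clique relaxation, and matrix positions $\pi_0,\dots,\pi_l$ such that the following hold.*

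(i) *$X$ is positive definite and primal feasible, $XZ=I$, and the condition number of $X$ is at most $\Omega^{O(1)}$.*

(ii) *For every $\sigma$, the search direction at this point gives a vector*

$$x_j=dX_{\pi_j}/dX_{\pi_0}\quad(1\le j\le l)$$

*with $\|Mx-g\|_\infty\le\varepsilon$. This remains true if the entries of $dX$ have errors at most $\Omega^{-c_0}$, where $c_0$ is an absolute constant.*

The construction has three steps.

*Step A.* Let $n=\lceil\sqrt{l+1}\,\rceil$. Assign variables $\xi_0,\dots,\xi_l$ to distinct entries of an $n\times n$ matrix $Y$, with $\xi_0=Y_{11}$. Apply Theorem 1 to the forms $\sum_jM_{ij}\xi_j-g_i\xi_0$. Put

$$\Gamma=SNHR,\qquad \eta=1/\lceil2\Lambda\Gamma^2/\varepsilon\rceil.$$

*Step B.* Regard $P$ and $Q$ as matrices whose columns are the list vectors. Put

$$F_1=\begin{pmatrix}I&P&e_1-\mathbf 1-P\mathbf 1\\O&\eta I&-\eta\mathbf 1\\0&0&1\end{pmatrix},$$

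and define $F_2$ in the same way from $Q$. The nodes are the columns of $F_1$ and of $F_2$. A test $p^{\rm T}\Phi e_\beta$ makes the column of $F_1$ belonging to $p$ nonadjacent to column $\beta$ of $F_2$. A test $e_\alpha^{\rm T}\Phi q$ makes column $\alpha$ of $F_1$ nonadjacent to the column of $F_2$ belonging to $q$. All other pairs are edges.

*Step C.* Put $F=F_1\oplus F_2$, $\tau=F\bullet F$, $X=F^{\rm T}F/\tau$ and $Z=X^{-1}$. Let $\pi_j$ be the position that $\xi_j$ has in $Y$, taken within the upper right block.

**Proof of Theorem 2.** The matrix $F$ is nonsingular. The matrix $X$ is block diagonal with trace one, and every nonadjacent pair meets both blocks. Hence $X$ is positive definite and primal feasible. We have

$$F_1^{-1}=\begin{pmatrix}I&-P/\eta&\mathbf 1-e_1\\O&I/\eta&\mathbf 1\\0&0&1\end{pmatrix},$$

and similarly for $F_2$. Thus $F$ and $F^{-1}$ have $O(S)$ nonzero entries, each of absolute value at most $\Omega^{O(1)}$. This proves (i), and shows that $X$ and $Z$ can be formed in $O(S^2)$ operations.

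By (4), the upper right block of $dZ$ is $-\mathbf 1\mathbf 1^{\rm T}-\Delta$, where $\Delta$ is supported on the nonadjacent pairs. By (5), the upper right block of $dX$ is

$$\tau^{-2}F_1^{\rm T}\Psi F_2,\qquad\text{where }\ \Psi=F_1(\mathbf 1\mathbf 1^{\rm T}+\Delta)F_2^{\rm T}.\tag{6}$$

Let $\mathcal L$ be the span of the matrices $(F_1e_u)(F_2e_v)^{\rm T}$ over the nonadjacent pairs $(u,v)$, and let $\Psi^0=(F_1\mathbf 1)(F_2\mathbf 1)^{\rm T}$. Then $\Psi-\Psi^0\in\mathcal L$, and (3) gives $\Psi\in\mathcal L^\perp$. So $\Psi$ is the point of $\mathcal L^\perp$ nearest to $\Psi^0$ in the Frobenius norm.

Let $\Phi$ be the leading $d\times d$ block of $\Psi$. The equations defining $\mathcal L^\perp$ read

$$p^{\rm T}\Phi e_\beta+\eta\Psi_{p\beta}=0,\qquad e_\alpha^{\rm T}\Phi q+\eta\Psi_{\alpha q}=0,$$

one for each test. Each contains an entry outside $\Phi$ that occurs in no other equation. The matrix $\Psi^0$ vanishes at these entries, because $F_1\mathbf 1$ and $F_2\mathbf 1$ have the form $(e_1,0,1)$.

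Let $\mathcal T$ map a table to the vector of its tests. Eliminating the entries just mentioned, we find that $\Phi$ minimizes $\|\Phi-e_1e_1^{\rm T}\|_F^2+\eta^{-2}\|\mathcal T\Phi\|^2$. Hence

$$\Phi=(\mathcal I+\eta^{-2}\mathcal T^*\mathcal T)^{-1}(e_1e_1^{\rm T}).\tag{7}$$

Since $z/(1+z^2/\eta^2)\le\eta/2$ for $z\ge0$, the singular value decomposition of $\mathcal T$ gives $\operatorname{def}(\Phi)\le\eta/2$.

Theorem 1(ii), applied to $(1,x^*)$, gives a table $\Phi^*\in\ker\mathcal T$ with $\Phi^*_{11}=1$ and $\|\Phi^*\|_F\le\Gamma$. The operator in (7) dominates the orthogonal projection onto $\ker\mathcal T$. Therefore

$$\Phi_{11}\ge(\Phi^*_{11})^2/\|\Phi^*\|_F^2\ge\Gamma^{-2}.$$

The leading $d\times d$ block of (6) is $\tau^{-2}\Phi$. Knowing $dX$ within $\eta/(6\tau^2)=\Omega^{-O(1)}$ thus gives a table $\tilde\Phi$ within $\eta/6$ of $\Phi$ in every entry. It satisfies $\operatorname{def}(\tilde\Phi)\le\eta$ and $\tilde\Phi_{11}\ge\Gamma^{-2}/2$. Theorem 1(i), applied to $\tilde\Phi/\tilde\Phi_{11}$, yields $\|Mx-g\|_\infty\le2\Lambda\Gamma^2\eta\le\varepsilon$. □

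**Corollary 3.** *Let $c\ge2$. Suppose that at every point $(X,0,X^{-1})$ of a clique relaxation with $X\succ O$ primal feasible, $dX$ can be computed within $\delta$ in $s^c\operatorname{polylog}(s\kappa/\delta)$ operations, where $\kappa$ is the condition number of $X$. Then every system $Mx=g$ as above can be solved to residual $\varepsilon$ in $N^{c/2+o(1)}\operatorname{polylog}\Omega$ operations.*

This follows at once from Theorem 2, and it applies whether or not the method forms $B$. An $O(s^3)$ method would give the exponent $3/2$ for sparse linear systems, and any $c<4$ would give an exponent below 2. For comparison, conjugate gradients on the normal equations take $O(N^2)$ operations in exact arithmetic. We know of no subquadratic method for general systems with polylogarithmic dependence on $\Omega$.

## 5. Optimal sets

A method for (2) might avoid the point of Theorem 2, or use no search directions at all. We now show that the same packing is possible in the problem itself. Consider

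$$\mathcal F=\{X\in\mathcal S^n:\ X\succeq O,\ A_i\bullet X=b_i\ (1\le i\le m)\},\qquad A_1=I,\quad b_1\ge1,\tag{8}$$

where the $A_i\in\mathcal S^n$ are nonzero, and the data are integers of length $N$ and height $H$.

We say that a graph $G$ with $s$ nodes *represents* $\mathcal F$ if there are $\lambda>0$ and $D\in\{0,\pm1\}^{s\times n}$ such that

$$\mathcal F=\{\lambda D^{\rm T}ZD:\ Z\text{ is optimal in (2)}\}.\tag{9}$$

**Theorem 4.** *From the data of (8) one can construct, in $(n+\sqrt N)^{2+o(1)}$ operations, a graph $G$ with $s=O(n+\sqrt{N\log N})$ nodes, a number $\lambda>0$, and a matrix $D$ whose $n$ columns have the form $e_u-e_v$, such that the following hold.*

(i) *$\theta(G)\ge3$, with equality if and only if $\mathcal F\ne\emptyset$. In that case (9) holds.*

(ii) *If $(t,Z)$ is feasible in (2) and $t\le3+\delta$, where $0\le\delta\le1$, then $X=\lambda D^{\rm T}ZD\succeq O$ satisfies*

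$$|A_i\bullet X-b_i|\le(NH)^{c_1}\delta^\gamma\quad(1\le i\le m).$$

*Here $c_1$ and $\gamma$ are positive absolute constants.*

The proof is given in Appendix B. Neither term in the bound on $s$ can be reduced, and the logarithm is necessary.

**Theorem 5.** *There is a constant $c_2>0$ with the following property. For all sufficiently large $n$ and all $N$ with $6n\le N\le n^3$, some nonempty set (8), with data in $\{0,\pm1\}$ of length at most $N$, is not represented by any graph with fewer than $c_2(n+\sqrt{N\log N})$ nodes.*

**Proof.** Choose disjoint sets $\mathcal U,\mathcal V$ of positions above the diagonal, each of cardinality $w=\lfloor n(n-1)/4\rfloor$. Let $f=\lfloor N/6\rfloor\ge n$. For each matrix $K\in\{0,1\}^{\mathcal U\times\mathcal V}$ with exactly $f$ ones, define $\mathcal F_K$ by $\operatorname{Tr}X=1$ and

$$\Big(E_\pi-\sum_{\pi'\in\mathcal V}K_{\pi\pi'}E_{\pi'}\Big)\bullet X=0\quad\text{for each nonzero row }\pi\text{ of }K.$$

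The length is at most $n+1+4f\le N$.

The set $\mathcal F_K$ contains $I/n\succ O$. Its affine hull is therefore the whole solution space of these equations, and that space determines $K$. So there are $\binom{w^2}{f}\ge(w^2/f)^f$ distinct sets. Since $w^2/f$ is at least a constant times $n$, the logarithm of this number is at least a constant times $N\log N$.

Suppose that each set is represented with at most $s$ nodes. Since $I/n$ has rank $n$, we have $s\ge n$. A pair $(G,D)$ represents at most one of the sets, because the trace fixes $\lambda$. There are at most $s\,2^{s^2}3^{sn}=2^{O(s^2)}$ pairs. Hence $s^2$ is at least a constant times $N\log N$. □

**Corollary 6.** *Let $c\ge2$. Suppose that a feasible solution of (2) with $t\le\theta(G)+\delta$ can be found in $s^c\operatorname{polylog}(s/\delta)$ operations for every graph. Then, for every nonempty set (8) and $\varepsilon\in(0,1)$, a matrix $X\succeq O$ with residuals at most $\varepsilon$ can be found in $(n+\sqrt N)^{c+o(1)}\operatorname{polylog}(NH/\varepsilon)$ operations. The conclusion of Corollary 3 also holds.*

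**Proof.** The first assertion follows from Theorem 4 with $\delta\le(\varepsilon/(NH)^{c_1})^{1/\gamma}$.

For the second, place the $l$ unknowns of $Mx=g$ at distinct positions $\pi_j$ above the diagonal of a matrix of order $n=O(\sqrt l)$. Impose $\operatorname{Tr}X=n^2R$ and $\sum_jM_{ij}E_{\pi_j}\bullet X=2g_i$. The length is $O(N+\log R)$. The solution $x^*$, together with diagonal entries $nR$, gives a diagonally dominant feasible matrix. Now apply the first assertion. □

Thus any exponent attained for clique relaxations, in terms of the matrix order, is attained for all nonempty sets (8) of length $n^{2+o(1)}$, however their nonzeros are distributed among the constraints.

## 6. Concluding remarks

(A) Theorem 5 is unconditional, but it concerns representations of the form (9). Corollaries 3 and 6 are reductions, and they do not give unconditional lower bounds on running time. They leave a gap between the exponent 4 and the exponent $9/2$ of [15]. They say nothing about methods whose cost is polynomial in $1/\delta$.

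(B) In Theorem 2 the difficulty lies in the equation $B\,dy=r$ itself. Since $F$ has $O(s)$ nonzero entries, forming $r$ and recovering $dX$ from $dy$ take $O(s^2)$ operations. Moreover, the graph is the complement of a bipartite graph, so its maximum clique problem is easy.

(C) The point in Theorem 2 is an admissible iterate of the generic method of [8], but it need not be dual feasible. It lies on the central path of the SDP with the same constraints and objective matrix $C=Z$, and the matrix $B$ there is the same. We have not proved Theorem 2 for points on the central path of the clique relaxation itself.

(D) Equation (5) implies $dX\,Z+X\,dZ=(\sigma-1)I$. So the direction in Theorem 2 also satisfies the symmetrized equation that defines the AHO direction.

## Appendix A. Proof of Theorem 1

The proof uses two lemmas. A *$(k,h)$-switch* is a directed acyclic graph with $k$ inputs and $k$ outputs, all distinct, where no arc enters an input or leaves an output. We require that any $j\le h$ input–output pairs, with distinct inputs and distinct outputs, can be joined by vertex-disjoint paths.

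**Lemma A.1.** *Let $k\ge h\ge2$, where $h$ is a power of two. There is an explicit $(k,h)$-switch with $O(k+h\log h)$ vertices and arcs. The paths for given pairs can be found in $(k+h\log h)^{1+o(1)}$ operations.*

**Proof.** We use two known networks.

- Gabber and Galil [9] give explicit superconcentrators. These have $k$ inputs, $k$ outputs and $O(k)$ vertices and arcs. Any $j$ inputs can be joined to any $j$ outputs, in some order, by vertex-disjoint paths.
- The Beneš network [2] has $h$ inputs, $h$ outputs and $O(h\log h)$ vertices and arcs. It realizes every permutation by vertex-disjoint paths, which can be found in $O(h\log h)$ operations.

Connect the first $h$ outputs of one superconcentrator, through a Beneš network, to the first $h$ inputs of another. Attach pendant vertices as the inputs and outputs of the whole graph.

Given $j$ pairs, route their inputs to the first $j$ inputs of the Beneš network. Route its first $j$ outputs to the required outputs. The Beneš network then supplies the correct pairing. The two superconcentrator routings are maximum flow problems with unit vertex capacities, which can be solved deterministically in almost linear time [4]. □

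**Lemma A.2.** *The equations $L_i\bullet Y=0$ can be replaced by $O(N)$ equations of the form $\xi+\xi'=\xi''$, in the entries of $Y$ and auxiliary variables, so that the following hold.*

(a) *Every solution $Y$ extends to a solution whose values obey the bound in Theorem 1(ii).*

(b) *If each new equation holds within $\delta$, then $|L_i\bullet Y|\le(NH+4)\delta$ for all $i$.*

**Proof.** Introduce $\zeta$ with $\zeta+\zeta=\zeta$. For each nonzero entry $a=[L_i]_{\alpha\beta}$, compute $|a|Y_{\alpha\beta}$ by doubling and adding, with at most two equations per digit. Add the terms with $a>0$ successively to $\zeta$, obtaining $\xi_i^+$. Obtain $\xi_i^-$ likewise from the terms with $a<0$. Finally impose $\xi_i^++\zeta=\xi_i^-$. Assertion (a) is immediate.

For (b), we have $|\zeta|\le\delta$. By induction, a variable intended to equal $jY_{\alpha\beta}$ has error at most $(j-1)\delta$. The errors of $\xi_i^+$ and $\xi_i^-$ therefore sum to at most $(NH+2)\delta$. The last equation adds $2\delta$. □

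We now construct the test system.

*Step 1: placing the equations.* Suppose that Lemma A.2 gives at most $h_0^2$ equations, where $h_0=O(\sqrt N)$. Enlarge $Y$ to a table of order $K=n+3h_0$, and divide the new rows into $h_0$ triples. For each triple $(\alpha,\alpha',\alpha'')$, put $p=e_\alpha+e_{\alpha'}-e_{\alpha''}$ into $P$.

Give each equation its own pair consisting of a triple and a new column $\beta$, together with the test $p^{\rm T}\Phi e_\beta$. The three cells of this test stand for the three occurrences of variables in the equation.

For each variable, list the cells that stand for it. For an entry of $Y$, begin the list with its own cell. It remains to make consecutive cells in each list equal. This gives $\nu=O(N)$ *requests* $(\alpha,\beta)\to(\alpha',\beta')$. Each cell is the source of at most one request and the target of at most one.

*Step 2: grouping the requests.* Let $h\ge2$ be a power of two with $h=\Theta(\sqrt{N/\log N})$. For each column, divide the requests whose sources lie in it into as few *source groups* of at most $h$ requests as possible. Define *target groups* in the same way. There are at most $K+\nu/h$ groups of each kind.

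The requests are the edges of a bipartite multigraph between source groups and target groups, with maximum degree at most $h$. By König's theorem it is a union of $h$ matchings, which can be found in $O(\nu\log h)$ operations [5]. Cut these matchings into *batches* of at most $h$ requests, obtaining at most $h+\nu/h$ batches. A batch and a group have at most one request in common.

*Step 3: adding the switches.* Put $k=K+h+\lceil\nu/h\rceil$, and take two copies of a $(k,h)$-switch.

The vertices of the first copy become rows. Its first $K$ inputs are the existing rows, and its other vertices are new rows. Each batch is assigned its own output. For each arc $(u,v)$, put $e_u-e_v$ into $P$.

The vertices of the second copy all become new columns. Each source group is assigned its own input, and each target group its own output. For each arc $(u,v)$, put $e_u-e_v$ into $Q$. If a group from column $\beta$ is assigned column $\hat\beta$, also put $e_\beta-e_{\hat\beta}$ into $Q$.

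Pad the table to make it square. The size is

$$S=O(k+h\log h)=O(n+\sqrt N+N/h+h\log h)=O(n+\sqrt{N\log N}).$$

*Step 4: routing.* Consider a request $(\alpha,\beta)\to(\alpha',\beta')$, with group columns $\hat\beta,\hat\beta'$ and batch row $\chi$. It follows the walk

$$(\alpha,\beta)\to(\alpha,\hat\beta)\rightsquigarrow(\chi,\hat\beta)\rightsquigarrow(\chi,\hat\beta')\rightsquigarrow(\alpha',\hat\beta')\to(\alpha',\beta').$$

The two vertical segments follow paths of the first switch, the later one backwards. The horizontal segment follows a path of the second switch.

The requests of one group have distinct end rows and distinct batches, and there are at most $h$ of them. So the vertical segments in each group column can be chosen disjoint. The requests of one batch have distinct source groups and distinct target groups, so the horizontal segments in each batch row can also be chosen disjoint.

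The difference of two consecutive cells on a walk is a permitted test. We include all these tests. There are $O(S)$ routing problems, so the construction takes $(n+\sqrt N)^{2+o(1)}$ operations.

*Verification.* The interior cells of the walks lie outside the first $K$ columns. We claim that different walks have no interior cell in common. By the choice of paths, only a vertical and a horizontal segment could meet. Their common cell would lie in a batch row and a group column. A switch path meets inputs and outputs only at its ends, so both requests would belong to that batch and to that group. They would then be the same request.

To prove (ii), fill the cells of Step 1 using Lemma A.2(a). Write the value of each request's variable along its walk, and put zero in all other cells. By the claim this is well defined, and every test vanishes.

To prove (i), read each variable from the first cell of its list. A walk has $O(S)$ steps, and a list has $O(N)$ cells. Hence every equation of Lemma A.2 holds within $O(NS)\operatorname{def}(\Phi)$. Lemma A.2(b) gives (i). □

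## Appendix B. Proof of Theorem 4

Again we begin with two lemmas. All vectors lie in a Euclidean space of sufficiently large dimension.

A *$\delta$-coloring* of a graph assigns unit vectors $v_u$ to its nodes so that $|\langle v_u,v_{u'}\rangle+\frac12|\le\delta$ on every edge. A $0$-coloring is called a *coloring*; it is a strict vector 3-coloring in the sense of [10]. Twice the Gram matrix of a coloring is feasible in (2) with $t=3$. Conversely, if $(t,Z)$ is feasible and $3\le t\le3+\delta$, then $Z/(t-1)$ is the Gram matrix of a $\delta$-coloring.

Call a number $\rho$ *enforceable* if some colorable graph has two terminal nodes whose inner product is $\rho$ in every coloring. To *enforce* $\rho$ on two nodes means to attach a new copy of that graph to them at its terminals. Any two unit vectors with inner product $\rho$ extend to a coloring of the copy, by an isometry. Such gadgets resemble those in finite versions of the Beckman–Quarles theorem [17].

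**Lemma B.1.** *The numbers $-1,0,\frac14,\frac12,\frac34$ are enforceable by graphs containing triangles. In a $\delta$-coloring of these graphs with $\delta\le1$, the terminal inner product has error $O(\delta^{\gamma_0})$, for an absolute constant $\gamma_0\in(0,1]$.*

**Proof.** Take as nodes the ordered pairs $ij$ of distinct elements of $\{1,\dots,5\}$. Join $ij$ to $jk$ whenever $i,j,k$ are distinct. The vectors $(e_i-e_j)/\sqrt2$ form a coloring.

In any coloring, the three vectors of a triangle sum to zero. Put $z_{ij}=v_{ij}+v_{ji}$. Then $t_{ijk}=z_{ij}+z_{jk}+z_{ki}$ vanishes for every triple, and so

$$6z_{12}=2\sum_{k=3}^5t_{12k}-\sum_{3\le j<k\le5}(t_{1jk}+t_{2jk})+2t_{345}=0.$$

By symmetry, $v_{ji}=-v_{ij}$ for all $i,j$. It follows that

$$\langle v_{12},v_{21}\rangle=-1,\qquad\langle v_{12},v_{32}\rangle=\tfrac12,\qquad\langle v_{12},v_{34}\rangle=\langle v_{12},v_{24}-v_{23}\rangle=0.$$

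We next use an elementary fact. If $w_1,\dots,w_4$ are orthonormal and $w$ is a unit vector, then

$$\langle w,w_i\rangle=\tfrac12\ \ (1\le i\le4)\quad\Longleftrightarrow\quad w=\tfrac12(w_1+w_2+w_3+w_4).\tag{B.1}$$

This follows by expanding the squared norm of the difference. The same expansion shows that errors $\epsilon$ in the inner products give a difference of norm $O(\sqrt\epsilon)$.

Enforce the configuration (B.1). For $j\in\{1,3\}$, add a node whose inner product is enforced to be $\frac12$ with $w_1,\dots,w_j$ and $0$ with the other $w_i$. Such a unit vector exists, and its inner product with $w$ is $j/4$.

For the error bound we use the Łojasiewicz inequality [3, Corollary 2.6.7]. It states that if $\phi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes wherever $\phi$ does, then $|\psi|\le C|\phi|^{\gamma_0}$ for some $C,\gamma_0>0$. Apply it to each of the five fixed graphs, on the set of Gram matrices of unit vectors. Take $\phi$ to be the largest edge error and $\psi$ the terminal error. □

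A *unit system* consists of unknown unit vectors, *free conditions* $\langle w,w'\rangle=0$, and *paid conditions* $\langle w,w'\rangle=\pm\frac12$. Its *cost* is the number of unknowns plus the number of paid conditions.

**Lemma B.2.** *For a unit system of cost $k$ there is a graph with $O(k)$ nodes, containing a triangle and a node $u(w)$ for each unknown $w$, such that the following hold.*

(a) *Every solution of the system gives a coloring.*

(b) *Every $\delta$-coloring with $\delta\le1$ gives vectors $w$ of length at most 3 that satisfy all conditions, including $\langle w,w\rangle=1$, within $O(\delta^{\gamma_0/2})$.*

*In both cases, $w-w'=\sqrt2\,(v_{u(w)}-v_{u(w')})$ for all unknowns $w,w'$.*

**Proof.** Take nodes $o_1,o_2$, and enforce $0$ on them. For each unknown take nodes $u(w)$ and $\bar u(w)$, and enforce $-1$ on them. Enforce $\frac12$ between $u(w)$ and each of $o_1,o_2$. For a paid condition with value $\rho$, enforce $(1+\rho)/2$ on $u(w),u(w')$. For a free condition, add only the edge from $u(w)$ to $\bar u(w')$.

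Write $o=(v_{o_1}+v_{o_2})/\sqrt2$. For (a), choose $v_{o_1},v_{o_2}$ orthonormal and orthogonal to the solution. Put $v_{u(w)}=-v_{\bar u(w)}=(o+w)/\sqrt2$, and extend to the attached graphs.

For (b), put $w=\sqrt2\,v_{u(w)}-o$. Lemma B.1 gives

$$\langle w,w'\rangle=2\langle v_{u(w)},v_{u(w')}\rangle-1+O(\delta^{\gamma_0}),\qquad\|v_{u(w)}+v_{\bar u(w)}\|=O(\delta^{\gamma_0/2}).$$

The first relation gives the unit lengths and the paid conditions. The two together give the free conditions. □

We turn to the theorem.

*Construction.* Put $n'=n+2$ and $T=NH^2$. For an $n'\times n'$ matrix $Y$, let $Y_{[n]}$ denote its leading $n\times n$ block. Apply Theorem 1 to the forms

$$A_i\bullet Y_{[n]}-b_iY_{n+1,n+1}\quad(1\le i\le m),\qquad Y_{n'n'}-TY_{n+1,n+1}.\tag{B.2}$$

Their coefficient matrices are symmetric and have total length $O(N)$. We obtain a test system of size $S=O(n+\sqrt{N\log N})$. Let $k$ be the least integer with $2^k\ge4S$. Since $n\le N$, the numbers $2^k$, $T$ and $\Lambda$ are at most $(NH)^{O(1)}$.

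The unit system has a *left family* $\ell'_1,\dots,\ell'_{n'},\ell_1,\dots,\ell_d$, a *right family* $r'_1,\dots,r'_{n'},r_1,\dots,r_d$, and two *padding vectors*. By free conditions, require each family together with the padding vectors to be orthonormal. We impose three further sets of requirements:

$$\text{all tests vanish on the table }\ \Phi_{\alpha\beta}=\langle\ell_\alpha,r_\beta\rangle,\tag{B.3}$$

$$\langle\ell'_\alpha,r'_\beta+r_\beta\rangle=I_{\alpha\beta},\qquad\langle\ell'_\alpha-\ell_\alpha,r_\beta\rangle=0\qquad(\alpha,\beta\le n'),\tag{B.4}$$

$$\langle\ell_{n'},r_{n'}\rangle=2^{-k}.\tag{B.5}$$

Each requirement in (B.3) and (B.4) prescribes $\langle z,w\rangle$, where $z$ is a signed sum of two or three members of one family and $w$ belongs to the other. Only $|P|+|Q|+2n'$ sums $z$ occur. For each of them, use (B.1), with signs and padding vectors, to introduce an unknown

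$$\hat z=\tfrac12(z+\text{one or two padding vectors}).$$

This takes four paid conditions, and $\langle\hat z,w\rangle=\frac12\langle z,w\rangle$. Every requirement with value 0 is now a free condition. Each of the $n'$ requirements with value 1 is a paid condition.

For (B.5), introduce unknowns $g_1,\dots,g_{k-1}$, put $g_k=r_{n'}$, and require $\langle\ell_{n'},g_1\rangle=\frac12$. For each $j<k$, take three new unknowns orthogonal to each other, to $g_j$ and to $\ell_{n'}$. Use (B.1) to make $g_{j+1}$ half the sum of these three and $g_j$. The inner product with $\ell_{n'}$ is halved at each step, so this chain forces (B.5). Conversely, the chain has a solution, and it shares only $\ell_{n'},r_{n'}$ with the rest of the system. By an isometry, it can be attached to any unit pair satisfying (B.5).

The total cost is $O(S+k)=O(S)$. Let $G$ be the graph of Lemma B.2, which can be written down in $O(S^2)$ operations. It contains a triangle, so $\theta(G)\ge3$. Let column $\alpha$ of $D$ be $e_{u(\ell'_\alpha)}-e_{u(r'_\alpha)}$ for $\alpha\le n$, and put $\lambda=2^{k-1}T$.

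*From $\mathcal F$ to optimal solutions.* Let $X\in\mathcal F$. Its entries have absolute value at most $\operatorname{Tr}X\le H$. The matrix

$$Y=\frac1{2^kT}\,(X\oplus1\oplus T)\succeq O$$

annihilates the forms (B.2). Theorem 1(ii) extends it to a table $\Phi$ of defect zero, with entries at most $2^{1-k}$ in absolute value. In the spectral norm, $\|Y\|\le\|\Phi\|\le2^{1-k}S\le\frac12$.

Put

$$\Xi=\begin{pmatrix}I-Y&(Y\ \ O)\\O&\Phi\end{pmatrix}.$$

For $x\in\mathbb R^{n'}$ and $x'\in\mathbb R^d$, the inequality $\|Yx\|^2\le\frac12x^{\rm T}Yx$ gives

$$\|\Xi^{\rm T}(x,x')\|^2\le\|x\|^2-2x^{\rm T}Yx+3\|Yx\|^2+2\|\Phi^{\rm T}x'\|^2\le\|x\|^2+\|x'\|^2.$$

Hence $\begin{pmatrix}I&\Xi\\\Xi^{\rm T}&I\end{pmatrix}\succeq O$. Take this as the Gram matrix of the left and right families, and choose orthonormal padding vectors orthogonal to both. Then (B.3)–(B.5) hold, so the unit system has a solution.

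The vectors $\ell'_\alpha-r'_\alpha$ have Gram matrix $2Y$. By Lemma B.2(a) there is a feasible $Z$ in (2) with $t=3$ and $D^{\rm T}ZD=2Y_{[n]}$. Thus $\theta(G)=3$ and $\lambda D^{\rm T}ZD=X$.

*From nearly optimal solutions to $\mathcal F$.* Let $(t,Z)$ be feasible with $t\le3+\delta$, and put $\epsilon=\delta^{\gamma_0/4}$. Apply Lemma B.2(b) to the $\delta$-coloring with Gram matrix $Z/(t-1)$. By the error estimate following (B.1), the resulting vectors satisfy (B.3)–(B.5) and the orthonormality conditions within $O(\epsilon)$. The errors along the chain do not accumulate, because each step halves the earlier error.

Let $Y$ be half the Gram matrix of the vectors $\ell'_\alpha-r'_\alpha$. By (B.4),

$$\Phi_{\alpha\beta}=I_{\alpha\beta}-\langle\ell'_\alpha,r'_\beta\rangle+O(\epsilon)\qquad(\alpha,\beta\le n').$$

Consequently $Y_{\alpha\beta}=\frac12(\Phi_{\alpha\beta}+\Phi_{\beta\alpha})+O(\epsilon)$. The forms (B.2) have symmetric coefficient matrices, so Theorem 1(i) bounds their absolute values at $Y$ by $(NH)^{O(1)}\epsilon$.

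By (B.5), $Y_{n'n'}=2^{-k}+O(\epsilon)$. The last form in (B.2) then shows that $2^kTY_{n+1,n+1}$ is within $(NH)^{O(1)}\epsilon$ of 1. The other forms give

$$\big|A_i\bullet(2^kTY_{[n]})-b_i\big|\le(NH)^{O(1)}\epsilon.$$

Finally, the identity in Lemma B.2 gives

$$\lambda D^{\rm T}ZD=\frac{t-1}2\,2^kTY_{[n]},\qquad\Big|\frac{t-1}2-1\Big|\le\epsilon.$$

This proves (ii) with $\gamma=\gamma_0/4$. Taking $\delta=0$ shows that if $\theta(G)=3$, then every optimal $Z$ is mapped into $\mathcal F$. Together with the preceding part, this proves (i). □
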